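# Minimax Set-Valued Classification with Many Classes via Calibrated Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued classifier returns a list of labels. A standard formulation asks for the smallest error subject to a budget $s$ on the average length of the list. Under Hölder smoothness and a margin condition, the best known upper and lower bounds for this problem differ by a power of $\log n$, and both treat the number of classes $K$ as a constant. We determine the minimax rate up to constant factors, including its dependence on $s$. The rate has no logarithm and is the same for every $K$ from $6s$ to infinity. It is attained by a plug-in rule that meets the budget in expectation under every distribution. We also show that the logarithm is necessary if class probabilities may tie at the optimal threshold, and we find the minimax rate when the error is constrained instead of the size.

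## 1 Introduction

Many classification tasks have no single defensible answer. A photograph of a leaf may fit several species, and a set of symptoms may fit several diagnoses. Systems for such tasks return a short list of labels. Because some inputs are more ambiguous than others, Denis and Hebiri (2017) proposed to constrain only the average length of the list. The optimal rule then returns every label whose conditional probability exceeds a threshold determined by the budget.

Two features separate this problem from ordinary plug-in classification. The threshold is unknown and must be fitted to the estimated probabilities, so estimation errors at one input affect the decisions at all others. In addition, lists are most useful when the number of classes $K$ is large, possibly larger than the sample size.

The minimax theory is due to Chzhen, Denis and Hebiri (2021). They consider $n$ labeled and $N$ unlabeled observations in $\mathbb R^d$, $\gamma$-Hölder class probabilities, and a margin exponent $\alpha$. Write $\rho=\gamma/(2\gamma+d)$. For fixed $K$ and a fixed budget $s$, they place the minimax discrepancy from the optimal error and size between constant multiples of

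$$
n^{-(1+\alpha)\rho}+(n+N)^{-1/2}\qquad\text{and}\qquad (n/\log n)^{-(1+\alpha)\rho}+(n+N)^{-1/2}.
$$

To our knowledge, these are still the best bounds. They leave open which expression is the true rate, and how the rate depends on $K$ and $s$.

We answer both questions. First, we prove a comparison inequality showing that a fitted threshold requires only pointwise accuracy of the probability estimates. Second, we use it to show that the minimax rate is

$$
\min\left\{M(sn)^{-(1+\alpha)\rho},\; s(sn)^{-\rho}\right\}+(n+N)^{-1/2},
$$

where $M$ is the margin constant. This holds for $\alpha\gamma\le d$ and all $6s\le K\le\infty$, beyond a sample size that does not depend on $K$. Third, we identify when the logarithm is real: if the margin condition permits ties at the threshold, then the rate with $n/\log n$ is the minimax rate.

Section 2 defines the classifier and the error measures, and Section 3 states the main results. Section 4 treats a constraint on the error, Section 5 gives an example with infinitely many classes, and Section 6 discusses what remains open. The appendices contain the proofs.

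### 1.1 Related Work

Chzhen, Denis, Hebiri and Lorieul (2021) survey the formulations of set-valued classification. The error-constrained formulation is closely tied to conformal prediction (Vovk et al., 2005), and its plug-in rules were analyzed by Lei (2014) and Sadinle et al. (2019). Those analyses, like that of Chzhen, Denis and Hebiri (2021), have finitely many classes and control the fitted threshold through the uniform error of the regression estimate. Uniform error over a Hölder class necessarily carries a logarithm. We avoid it by retaining a negative multiple of the excess risk, a device familiar from offset complexities (Liang et al., 2015).

The margin condition goes back to Mammen and Tsybakov (1999). From Audibert and Tsybakov (2007), who treat binary classification with the known threshold $1/2$, we take the local polynomial analysis, the peeling argument and the hypercube lower bound. Rigollet and Vert (2009) found that flat parts of a density produce a logarithm in level set estimation. This is the closest precedent for our result on ties.

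For single-label multiclass prediction, Puchkin and Spokoiny (2020) obtain rates with logarithmic dependence on $K$. Khim, Xu and Singh (2020) bound the largest coordinate error of a multinomial average independently of $K$, by passing to the Euclidean norm and applying McDiarmid's inequality. Our Lemma 4(b) is a weighted version of their argument. Finally, the exchangeability argument that enforces our budget is that of conformal risk control (Angelopoulos et al., 2024).

## 2 Setup

Let $(X,Y)$ have law $P$ on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a countable set with $K\le\infty$ elements. We observe $n\ge2$ labeled pairs and $N\ge0$ unlabeled covariates, all independent. Put $\eta(x,y)=\mathbb P(Y=y\mid X=x)$, and let $\nu$ be the product of $P_X$ and counting measure on $\mathcal Y$. On $\mathbb R^d$ we use the maximum norm, with closed balls $B(x,r)$.

**Assumption 1.** Fix $\gamma,L>0$ and $\mu\ge4^d$.

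(a) $P_X$ has a density that lies in $[1/\mu,\mu]$ on a set $A$ and vanishes elsewhere. Moreover, $\mathrm{vol}(A\cap B(x,r))\ge r^d/\mu$ for all $x\in A$ and $0<r\le1$.

(b) For each $x\in\mathbb R^d$, $\eta(x,\cdot)$ is a probability vector. For each $x$ and $y$, there is a polynomial $T$ of degree less than $\gamma$ such that $|\eta(x',y)-T(x')|\le L\|x'-x\|^\gamma$ for all $x'$.

These are the usual strong density and Hölder assumptions. Unless we say otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d,\gamma,L,\mu,\alpha$. They never depend on $K$, $n$ or $N$.

### 2.1 The Calibrated Plug-In Classifier

A set-valued classifier is a measurable set $\Gamma\subseteq\mathbb R^d\times\mathcal Y$. Its list at $x$ is $\Gamma(x)=\{y:(x,y)\in\Gamma\}$. The budget is an integer $s$ with $1\le s<K$.

We first fit a local polynomial to $n_1=\lceil n/2\rceil$ labeled pairs. Let $\Phi(z)$ be the vector of monomials of degree less than $\gamma$. For a bandwidth $h\le1$ and a point $x$, set

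$$
k=n_1h^d,\quad z_i=\frac{X_i-x}{h},\quad I=\{i\le n_1:\|z_i\|\le1\},\quad \hat B=\frac1k\sum_{i\in I}\Phi(z_i)\Phi(z_i)^\top .
$$

Let $\mathcal A_x$ be the event that $|I|\le2^{d+1}\mu k$ and that all eigenvalues of $\hat B$ are at least $\lambda_0$, a constant specified in Appendix B. On $\mathcal A_x$, put $w_i=k^{-1}\Phi(0)^\top\hat B^{-1}\Phi(z_i)$. Otherwise put $w_i=0$. Our score is

$$
g(x,y)=\Big(1-\frac{h^\gamma V}{1+e^{-x_1}}\Big)\Big(\sum_{i\in I}w_i\mathbf 1\{Y_i=y\}\Big)_+ . \tag{1}
$$

Here $V$ is uniform on $[0,1]$ and is drawn once, only to break ties. Since $|w_i|\le C/k$, there is a known constant $W$ such that $\sum_i|w_i|\le W$. Hence $\sum_yg(x,y)\le W$.

Next we choose the threshold. Let $\Gamma_t=\{g>t\}$, and let $X_1',\dots,X_m'$ be the $m=\lfloor n/2\rfloor+N$ unused covariates. Define

$$
\hat t=\inf\Big\{t>0:\ \sum_{j=1}^m|\Gamma_t(X_j')|+\frac Wt\le(m+1)s\Big\},\qquad \hat\Gamma=\Gamma_{\hat t}. \tag{2}
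$$

Only labels seen in the sample receive a positive score, so the rule can be computed even when $K=\infty$.

### 2.2 Error Measures

The size and error of a classifier are

$$
S(\Gamma)=\nu(\Gamma),\qquad \mathrm{err}(\Gamma)=\mathbb P(Y\notin\Gamma(X))=1-\int_\Gamma\eta\,d\nu .
$$

A *threshold* is a number $\theta\ge0$ with $\nu(\eta>\theta)\le s\le\nu(\eta\ge\theta)$. One always exists, and $\theta\le1/s$ because $\int\eta\,d\nu=1$. We call the pair $(P,\theta)$ an *instance*. The learner knows neither component.

Since $\nu$ has no atoms, there is a set $\Gamma^*$ of size $s$ with $\{\eta>\theta\}\subseteq\Gamma^*\subseteq\{\eta\ge\theta\}$. For $\Gamma$ of finite size, the *excess risk* is

$$
\mathcal E(\Gamma):=\mathrm{err}(\Gamma)-\mathrm{err}(\Gamma^*)+\theta\,(S(\Gamma)-s)=\int_{\Gamma\triangle\Gamma^*}|\eta-\theta|\,d\nu . \tag{3}
$$

Thus $\Gamma^*$ has the smallest error within the budget, and $\theta$ is the exchange rate between size and error. Our main criterion is the *discrepancy*

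$$
\mathcal D(\Gamma)=|\mathrm{err}(\Gamma)-\mathrm{err}(\Gamma^*)|+\theta\,|S(\Gamma)-s| .
$$

It satisfies $\mathcal E\le\mathcal D\le\mathcal E+2\theta|S-s|$. The *minimax discrepancy* of a class of instances is $\inf\sup\mathbb E\mathcal D$, where the infimum is over all possibly randomized procedures and the supremum is over the class.

## 3 Main Results

We begin with a bound that holds for any score, and then specialize it under smoothness and margin conditions.

### 3.1 A Comparison Inequality

**Theorem 1.** *Let $g\ge0$ be any fixed score with $\sum_yg(x,y)\le W$ for all $x$, and define $\hat\Gamma$ by (2). Then $\mathbb ES(\hat\Gamma)\le s$ under every distribution. If also $P_X$ has no atoms and $\nu(g=t)=0$ for all $t>0$, then*

$$
\mathbb E\mathcal D(\hat\Gamma)\le7\,\mathbb E\int_{\hat\Gamma\triangle\Gamma^*}\big(2|g-\eta|-|\eta-\theta|\big)_+\,d\nu+\frac{56W}{\sqrt m}.
$$

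The integrand does not involve $\hat t$. It charges a pair $(x,y)$ only when the estimation error there exceeds half the distance to the true threshold. The theorem does not require $\hat t$ to be close to $\theta$.

### 3.2 Smooth Regression Functions

From now on, unless stated otherwise, we use the score (1) and set

$$
h=(sn)^{-1/(2\gamma+d)},\qquad \varepsilon=h^\gamma=(sn)^{-\rho}.
$$

**Theorem 2.** *Under Assumption 1, $\mathbb E\mathcal D(\hat\Gamma)\le C\min\{1,s\varepsilon\}$. Conversely, if $K\ge2s$, then every procedure has $\mathbb E\mathcal E\ge c\min\{1,s\varepsilon\}$ on some instance satisfying Assumption 1.*

By (3), a procedure with $\mathbb ES\le s$ has expected excess error at least $\mathbb E\mathcal E$. Therefore, to come within a small $e>0$ of the optimal error while respecting the budget, order $s^{1+d/\gamma}e^{-(2+d/\gamma)}$ labels are necessary and sufficient. This is so for every $K\ge2s$ and every $N$.

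### 3.3 Margin Conditions

**Assumption 2.** Fix $\alpha>0$, $M\ge1$ and $t_0>0$. We have $\theta\ge t_0$ and

$$
\nu(|\eta-\theta|\le t)\le Mt^\alpha\qquad\text{for }0<t\le t_0 .
$$

Classes whose probabilities stay below $\theta-t_0$ do not enter this condition, and there may be any number of them. Put $n_0=t_0^{-(2\gamma+d)\max\{1,2/\gamma\}}$.

**Theorem 3.** *Under Assumptions 1 and 2, for all $n\ge n_0$,*

$$
\mathbb E\mathcal D(\hat\Gamma)\le C\Big(\min\{M\varepsilon^{1+\alpha},s\varepsilon\}+(n+N)^{-1/2}\Big).
$$

The classifier does not use $K$, $\alpha$, $M$ or $t_0$.

Chzhen, Denis and Hebiri (2021) take $K$ finite and assume that the variables $\eta(X,y)$ have continuous distributions. Their margin condition is $\mathbb P(0<|\eta(X,y)-\theta|\le t)\le M_1t^\alpha$ for each $y$ and $t\le t_0$. This gives our margin inequality with $M=KM_1$.

The requirement $\theta\ge t_0$ costs nothing in their setting. If $\theta\le t_0$, then $1\le K-s\le\nu(\eta\le\theta)\le M\theta^\alpha$, so it holds after $t_0$ is replaced by $\min\{t_0,M^{-1/\alpha}\}$. Dividing by this lower bound on $\theta$, and using Theorem 2 for $n<n_0$, gives the following.

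**Corollary 1.** *In that setting, there is a constant $C'$ independent of $n$ and $N$ such that*

$$
\mathbb E\Big[\mathcal E(\hat\Gamma)+|\mathrm{err}(\hat\Gamma)-\mathrm{err}(\Gamma^*)|+|S(\hat\Gamma)-s|\Big]\le C'\Big(n^{-(1+\alpha)\rho}+(n+N)^{-1/2}\Big).
$$

This has the order of their lower bound and closes the logarithmic gap.

### 3.4 Lower Bounds

Theorem 3 is also sharp in $s$ and $M$.

**Theorem 4.** *Let $\alpha\gamma\le d$. There are constants $M_0,c_0>0$ with the following property. If $K\ge6s$, $M\ge M_0$, $t_0\le c_0/s$ and $n\ge n_0$, then the minimax discrepancy under Assumptions 1 and 2 is at least*

$$
c\Big(\min\{M\varepsilon^{1+\alpha},s\varepsilon\}+(n+N)^{-1/2}\Big).
$$

In binary classification, the margin condition customarily ignores points exactly on the decision boundary, and this does not affect the rate. Under a budget it does. Let the *weak margin condition* be Assumption 2 with $\nu(0<|\eta-\theta|\le t)$ on the left side.

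**Theorem 5.** *Fix $s,\alpha,M,t_0$ as in Theorem 4. For all sufficiently large $n$, uniformly in $K\ge6s$ and $N\ge0$, the minimax discrepancy under Assumption 1 and the weak margin condition is of order*

$$
(n/\log n)^{-(1+\alpha)\rho}+(n+N)^{-1/2}.
$$

*Here the constants may depend on $s,M,t_0$.*

A label tied at $\theta$ adds nothing to the excess risk, but it uses up budget. The learner may then have to locate a few slightly better regions among many tied ones, and this search costs the logarithm.

## 4 Application to Error Constraints

We now fix the error level $\beta\in(0,1)$ and seek the smallest lists. An instance is a pair $(P,\theta)$ satisfying Assumptions 1 and 2 for which $\Gamma^*=\{\eta>\theta\}$ has error $\beta$. The size $s=S(\Gamma^*)$ is now an unknown real number. The definitions of $\mathcal E$ and $\mathcal D$ are unchanged.

Use the score (1) with $h=n^{-1/(2\gamma+d)}$. Let $\hat F$ be the empirical distribution function of $g(X_i,Y_i)$ over the $\lfloor n/2\rfloor$ unused labeled pairs. Put

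$$
\tilde t=\max\big\{t_0/2,\ \inf\{t:\hat F(t)\ge\beta\}\big\},\qquad\tilde\Gamma=\Gamma_{\tilde t}.
$$

Up to rounding of the quantile, this is split conformal prediction with a floor on the threshold. The floor keeps the lists short, at the price of distribution-free coverage.

**Theorem 6.** *For every $K$,*

$$
\mathbb E\mathcal D(\tilde\Gamma)\le C\big(n^{-(1+\alpha)\rho}+n^{-1/2}\big).
$$

*If $\beta\le1/8$, $\alpha\gamma\le d$, $K\ge7$, $M\ge\beta^{-\alpha}M_0$ and $t_0\le\beta c_0$, then this is the order of the minimax discrepancy for all large $n$ and every $N$. Here the constants may depend on $M,t_0,\beta$.*

Thus unlabeled data can improve the minimax rate under a size constraint, but not under an error constraint.

## 5 An Example

Let $X$ be uniform on $[0,1]$, put $q(x)=(1+x)/5$, and let

$$
\eta(x,y)=(1-q(x))\,q(x)^{y-1},\qquad y=1,2,\dots
$$

Extend $q$ by constants outside $[0,1]$. Assumption 1 holds with $d=\gamma=1$.

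Take $s=3$. Classes 1 and 2 always have probability at least $0.16$, and each class beyond the fourth has probability below $0.016$. The probabilities of classes 3 and 4 increase over $[0.032,0.096]$ and $[0.0064,0.0384]$, with derivatives bounded away from zero. Hence $\theta\in(0.032,0.0384)$, and the optimal list has two, three or four labels depending on $x$.

Assumption 2 holds with $\alpha=1$ and $t_0=0.01$. Although all of the infinitely many classes have positive probability everywhere, Theorem 3 gives discrepancy $O(n^{-2/3}+(n+N)^{-1/2})$.

## 6 Discussion

For smooth class probabilities, the difficulty of set-valued classification depends on the length of the list and on the mass near the threshold. Additional rare classes have no effect on the minimax rate.

Several questions remain. Our bandwidth uses $\gamma$, and we have not determined the cost of adapting to it. The lower bounds under a margin condition require $\alpha\gamma\le d$, as in Audibert and Tsybakov (2007), and we have not optimized $n_0$. Finally, the term $(n+N)^{-1/2}$ is shown to be necessary for $\mathcal D$. For the smaller criterion $\mathcal E$, our lower bound covers only the other term.

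## Appendix A. Proofs for the Comparison Inequality

We prove three lemmas and then Theorem 1. Throughout, write

$$
\Delta=g-\eta,\qquad U=(s-S(\hat\Gamma))_+,\qquad O=(S(\hat\Gamma)-s)_+ .
$$

**Lemma 1.** *For $t>0$, let $\sigma=\mathbf 1_{\Gamma^*}-\mathbf 1_{\Gamma_t}$ and $\psi=\sigma\cdot[(\eta-\theta)-2(t-\theta)]$. Then*

$$
\mathcal E(\Gamma_t)=\int\psi\,d\nu+2(t-\theta)(s-S(\Gamma_t)),\qquad \psi\le|\sigma|\,(2|\Delta|-|\eta-\theta|)_+ .
$$

*Proof.* Pointwise, $\sigma(\eta-\theta)=|\sigma||\eta-\theta|$ and $\sigma g\le\sigma t$. The first fact, (3) and $\int\sigma\,d\nu=s-S(\Gamma_t)$ give the identity. The second fact gives

$$
\psi\le\sigma[(\eta-\theta)-2(g-\theta)]=-2\sigma\Delta-|\sigma||\eta-\theta| .\qquad\blacksquare
$$

**Lemma 2.** *We have $\mathbb ES(\hat\Gamma)\le s$. If $\nu(g=t)=0$ for all $t>0$, then $\mathbb E[\hat tU]\le4W/\sqrt m$.*

*Proof.* Add an independent covariate $X'_{m+1}$, and let

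$$
t^*=\inf\Big\{t\ge0:\sum_{j\le m+1}|\Gamma_t(X_j')|\le(m+1)s\Big\}.
$$

By right continuity, the inequality holds at $t^*$. Since $|\Gamma_t(x)|\le W/t$, we have $t^*\le\hat t$. As $t^*$ is symmetric in the $m+1$ points,

$$
\mathbb ES(\hat\Gamma)=\mathbb E|\Gamma_{\hat t}(X'_{m+1})|\le\mathbb E|\Gamma_{t^*}(X'_{m+1})|\le s .
$$

For the second claim, put $G(t)=S(\Gamma_t)$ and $\hat G(t)=m^{-1}\sum_{j\le m}|\Gamma_t(X_j')|$. For $0<t<\hat t$, definition (2) gives $s\le\hat G(t)+W/(mt)$. Since $G$ is continuous on $(0,\infty)$, letting $t\uparrow\hat t$ yields

$$
\hat tU\le\sup_{t>0}t\,|\hat G(t)-G(t)|+W/m .
$$

Given the covariates, draw $Z_1,\dots,Z_m$ independently as follows. With probability $g(X_j',y)/W$, set $Z_j=g(X_j',y)$. With the remaining probability, set $Z_j=0$. The $Z_j$ are unconditionally i.i.d., and

$$
t\,|\Gamma_t(X_j')|=W\,\mathbb E\Big[\mathbf 1\{Z_j>t\}-\int_t^\infty\frac t{z^2}\mathbf 1\{Z_j>z\}\,dz\ \Big|\ X_j'\Big],
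$$

because the expression in brackets equals $t/Z_j$ when $Z_j>t$ and is zero otherwise. Now $\int_t^\infty tz^{-2}dz=1$. Jensen's inequality and tool (T3) of Appendix E therefore bound the expected supremum by $2W\sqrt{\pi/(2m)}\le3W/\sqrt m$. ∎

**Lemma 3.** *Assume the conditions of Theorem 1, and let $H=\theta\,\nu\big((\Gamma^*\setminus\hat\Gamma)\cap\{g\le\theta/2\}\big)$. If a random variable $\Omega\ge0$ satisfies*

$$
\mathcal E(\hat\Gamma)\le\Omega+2\hat tU+2\theta O, \tag{4}
$$

*then $\mathbb E\mathcal D(\hat\Gamma)\le\mathbb E\Omega+6\,\mathbb EH+56W/\sqrt m$.*

*Proof.* Lemma 2 gives $\mathbb EO\le\mathbb EU$. Since $\mathcal D\le\mathcal E+2\theta(U+O)$,

$$
\mathbb E\mathcal D(\hat\Gamma)\le\mathbb E\Omega+2\,\mathbb E[\hat tU]+6\,\theta\,\mathbb EU .
$$

If $\hat t\ge\theta/2$, then $\theta U\le2\hat tU$. Otherwise $g\le\theta/2$ on $\Gamma^*\setminus\hat\Gamma$, and $\theta U\le\theta\nu(\Gamma^*\setminus\hat\Gamma)=H$. Thus $\theta U\le2\hat tU+H$ in both cases, and Lemma 2 finishes the proof. ∎

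*Proof of Theorem 1.* The size guarantee is in Lemma 2. Let $\Omega$ be the integral in the theorem. Since $(\hat t-\theta)(U-O)\le\hat tU+\theta O$, Lemma 1 gives (4). On the set defining $H$ we have $\eta\ge\theta$ and $g\le\theta/2$, so

$$
2|\Delta|-|\eta-\theta|\ge\eta\ge\theta . \tag{5}
$$

Hence $H\le\Omega$, and Lemma 3 applies. ∎

## Appendix B. Proofs for the Upper Bounds

### B.1 The Regression Estimate

Define

$$
\lambda_0=\frac1{2\mu}\inf\Big\{\int_E(u^\top\Phi(z))^2dz:\ \|u\|_2=1,\ E\subseteq[-1,1]^d,\ \mathrm{vol}(E)\ge1/\mu\Big\}.
$$

This is positive because the unit sphere is compact and a nonzero polynomial vanishes only on a null set. Define the noise vector $\zeta(x)$ by

$$
\zeta_y(x)=\sum_{i\in I}w_i\big(\mathbf 1\{Y_i=y\}-\eta(X_i,y)\big).
$$

**Lemma 4.** *Let Assumption 1 hold and let $0<h\le1$. Almost surely, $\nu(g=t)=0$ for all $t>0$. For every $x\in A$, the following hold.*

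*(a) $\mathbb P(\mathcal A_x^c)\le Ce^{-ck}$. On $\mathcal A_x$, $|\Delta(x,y)|\le Ch^\gamma+|\zeta_y(x)|$ for all $y$.*

*(b) $\mathbb E\|\zeta(x)\|_2^2\le C/k$, and $\mathbb P(\|\zeta(x)\|_2>r)\le Ce^{-ckr^2}$ for all $r>0$.*

*(c) For every $p\ge2$, with $C_p$ depending also on $p$,*

$$
\mathbb E\sup_y|\Delta(x,y)|^p\le C_p\big(h^\gamma+k^{-1/2}\big)^p,
$$

$$
\mathbb E|\Delta(x,y)|^p\le C_p\Big(h^\gamma+\sqrt{\frac{\eta(x,y)+h^{\min\{\gamma,1\}}}{k}}+\frac1k\Big)^p .
$$

*Proof.* Fix the training data and two pairs $(x,y),(x',y')$ with $x_1\ne x_1'$. At most one value of $V$ gives them the same positive score. By Tonelli's theorem, almost surely the set of pairs with equal positive scores is $\nu\otimes\nu$-null. This proves the first claim.

(a) Assumption 1(a) implies that $\mathbb E|I|\le2^d\mu k$ and that the eigenvalues of $\mathbb E\hat B$ are at least $2\lambda_0$. Each entry of $\hat B$, including $|I|/k$, is a sum of independent terms bounded by $1/k$ with total variance at most $2^d\mu/k$. So (T1) bounds $\mathbb P(\mathcal A_x^c)$.

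On $\mathcal A_x$, the weights satisfy $\sum_iw_iT(X_i)=T(x)$ for every polynomial $T$ of degree less than $\gamma$. The bias is therefore at most $WLh^\gamma$. Taking the positive part cannot increase the error, and the first factor in (1) adds at most $Wh^\gamma$.

(b) Condition on the covariates. The labels are then independent, and the conditional mean of $\|\zeta(x)\|_2^2$ is

$$
\sum_iw_i^2\sum_y\eta(X_i,y)(1-\eta(X_i,y))\le\sum_iw_i^2\le C/k .
$$

Changing $Y_i$ changes $\|\zeta(x)\|_2$ by at most $\sqrt2|w_i|$. By (T2), $\mathbb P(\|\zeta(x)\|_2>\sqrt{C/k}+r)\le e^{-ckr^2}$. Adjusting the constants gives the stated tail bound.

(c) Off $\mathcal A_x$, we have $g(x,\cdot)=0$ and $|\Delta|\le1$. This event contributes at most $Ce^{-ck}\le C_p\min\{k^{-p/2},k^{-p}\}$ to either moment. The first bound now follows from (a) and (b).

For the second, the polynomial in Assumption 1(b) is bounded by $1+L$ on $B(x,1)$, so its coefficients in powers of $x'-x$ are at most $C$. Hence $\eta(X_i,y)\le\eta(x,y)+Ch^{\min\{\gamma,1\}}$ for $i\in I$. Given the covariates, $\zeta_y(x)$ has summands bounded by $C/k$ and variance at most $C(\eta(x,y)+h^{\min\{\gamma,1\}})/k$. Apply (T1). ∎

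**Lemma 5.** *Let Assumption 2 hold and let $\lambda>0$. Suppose that $\mathbb E|\Delta(x,y)|^{\alpha+2}\le e^{\alpha+2}$, for some number $e>0$, whenever $x\in A$ and $|\eta(x,y)-\theta|\le t_0$. Then*

$$
\mathbb E\int(\lambda|\Delta|-|\eta-\theta|)_+\,d\nu\le CM(\lambda e)^{1+\alpha}+\lambda(W+1)\sup_{x\in A}\mathbb P\Big(\sup_y|\Delta(x,y)|>\frac{t_0}\lambda\Big).
$$

*Proof.* At a pair with $r=|\eta-\theta|\le t_0$, the expected integrand is at most $\lambda e\min\{1,(\lambda e/r)^{\alpha+1}\}$. Among these pairs, those with $r\le\lambda e$ contribute at most $M(\lambda e)^{1+\alpha}$. Those with $2^j\lambda e<r\le2^{j+1}\lambda e$ contribute at most $2^{\alpha-j}M(\lambda e)^{1+\alpha}$. Summing over $j\ge0$ gives the first term.

Pairs with $r>t_0$ contribute at $x$ only if $\sup_y|\Delta(x,y)|>t_0/\lambda$. Their total contribution there is at most $\lambda\sum_y|\Delta(x,y)|\le\lambda(W+1)$. ∎

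### B.2 Upper Bound in Theorem 2

We apply Theorem 1 conditionally on $g$. Our bandwidth gives $k\asymp1/(s\varepsilon^2)$. The set $E=\hat\Gamma\triangle\Gamma^*$ satisfies $\mathbb E\nu(E)\le2s$, and off $\mathcal A_x$ we have $\sum_y|\Delta(x,y)|=1$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$
\mathbb E\int_E|\Delta|\,d\nu\le Cs\varepsilon+\sqrt{2s}\,\Big(\mathbb E\int\|\zeta\|_2^2\,dP_X\Big)^{1/2}+Ce^{-ck}\le C\big(s\varepsilon+\sqrt{s/k}\big)\le Cs\varepsilon .
$$

Also $m^{-1/2}\le Ck^{-1/2}\le Cs\varepsilon$. Hence $\mathbb E\mathcal D(\hat\Gamma)\le Cs\varepsilon$. Finally, $\mathbb E\mathcal D(\hat\Gamma)\le1+2\theta s\le3$ always holds. ∎

### B.3 Proof of Theorem 3

We have $t_0\le\theta\le1/s$, and $n\ge n_0$ gives $h\le t_0$ and $\varepsilon\le t_0^2$. So $h^{\min\{\gamma,1\}}\le1/s$ and $1/k\le Cs\varepsilon^2\le C\varepsilon$. If $|\eta-\theta|\le t_0$, then $\eta\le2/s$. The second bound of Lemma 4(c) thus verifies the hypothesis of Lemma 5 with $e=C\varepsilon$.

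The first bound of Lemma 4(c), with $p=4(1+\alpha)$, gives

$$
\mathbb P\Big(\sup_y|\Delta(x,y)|>\frac{t_0}2\Big)\le C\Big(\frac{\sqrt s\,\varepsilon}{t_0}\Big)^p\le C\big(\varepsilon\,t_0^{-3/2}\big)^p\le C\varepsilon^{p/4}=C\varepsilon^{1+\alpha}.
$$

Lemma 5 with $\lambda=2$ now bounds the expected integral in Theorem 1 by $CM\varepsilon^{1+\alpha}$. Since $m\ge(n+N)/3$, combining this with Theorem 2 proves the claim. ∎

### B.4 Upper Bound in Theorem 5

Use $h=(\log n/n)^{1/(2\gamma+d)}$, so that $kh^{2\gamma}\asymp\log n$. By Lemma 4(a,b), we can choose $r=C_1h^\gamma$, with $C_1$ a large constant, such that

$$
\mathbb P\big(\sup_y|\Delta(x,y)|>r\big)\le Cn^{-(1+\alpha)}\qquad\text{for all }x\in A.
$$

Take $n$ large enough that $2r<t_0$. Define

$$
T=\int|\Delta|\,\mathbf 1\{|\Delta|>r\}\,d\nu,\qquad\Omega=M(2r)^{1+\alpha}+2T .
$$

Since $\sum_y|\Delta(x,y)|\le W+1$, we have $\mathbb ET\le Cn^{-(1+\alpha)}$. On the set defining $H$, we have $|\Delta|\ge\theta/2>r$, so $H\le2T$. By Lemma 3, it remains to verify (4).

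Suppose $|\hat t-\theta|\le r$. Then $|\eta-\theta|\le|\Delta|+r$ on $\hat\Gamma\triangle\Gamma^*$. Splitting (3) according to whether $|\Delta|\le r$ gives $\mathcal E(\hat\Gamma)\le\Omega$.

Suppose instead that $|\hat t-\theta|>r$, and apply Lemma 1 with $t=\hat t$. There are three kinds of pairs.

- If $\eta=\theta$ and $|\Delta|\le r$, then $g$ is on the same side of $\hat t$ as $\theta$. So $\sigma(\hat t-\theta)\ge0$ and $\psi\le0$.
- If $\eta\ne\theta$ and $|\Delta|\le r$, then $\psi\le2r\,\mathbf 1\{|\eta-\theta|\le2r\}$.
- If $|\Delta|>r$, then $\psi\le2|\Delta|$.

Thus $\int\psi\,d\nu\le\Omega$, and (4) follows. ∎

## Appendix C. Proofs for the Lower Bounds

### C.1 A Family of Distributions

Take a finite partition of $[0,1]^d$ into dyadic cubes, called cells. Write $\ell_Q$ for the side of a cell $Q$. Its *core* is the concentric cube of side $\ell_Q/2$. Let $A$ be the union of the cores. The uniform law on $A$ has density $2^d$ and gives the core of $Q$ mass $\ell_Q^d$.

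This law satisfies Assumption 1(a). To see this, let $x$ lie in the core of $Q$. If $r<\ell_Q$, then $B(x,r)$ covers volume at least $(r/2)^d$ of that core. If $\ell_Q\le r\le1$, then $B(x,r)$ contains a dyadic ancestor of $Q$ with side greater than $r/2$. This ancestor is a union of cells, so $A$ fills a fraction $2^{-d}$ of it. Assumption 1(a) remains true if the density is multiplied by a function with values in $[1/2,3/2]$.

Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Let $\varphi_Q$ be its rescaling to $Q$. Fix also a smooth function $\chi$ of $x_1$, with values in $[0,1]$, that equals one for $x_1\le1/2$ and zero for $x_1\ge5/8$.

By scaling and disjointness of supports, there is a constant $0<\kappa\le1/8$ such that $\kappa\chi$ and all sums

$$
\sum_Qa_Q\varphi_Q,\qquad|a_Q|\le\kappa\ell_Q^\gamma,
$$

satisfy the Hölder condition with constant $L$. We set $M_0=2^{d+2}(3/\kappa)^\alpha$ and $c_0=\kappa/13$.

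For dyadic $R\le1$, let $\mathcal Q_R$ be the following partition. It contains the *corner* $[0,R]^d$. For each dyadic $r$ with $R\le r\le1/2$, it also contains the $2^d-1$ *outer* cells of side $r$ that make up $[0,2r]^d\setminus[0,r]^d$. Cells of side at most $r$ have total volume at most $(2r)^d$. Hence, if $\alpha\gamma\le d$,

$$
\sum_{Q\in\mathcal Q_R:\ \kappa\ell_Q^\gamma\le t}\ell_Q^d\le\min\{1,2^d(t/\kappa)^{d/\gamma}\}\le2^d(t/\kappa)^\alpha . \tag{6}
$$

In each construction below, classes that are not mentioned have probability zero.

### C.2 Lower Bound in Theorem 2 and the First Term in Theorem 4

Let $h_1$ be the largest dyadic number not exceeding $\min\{h,s^{-1/\gamma}\}$. Put $\theta=1/(2s)$ and $\delta=\kappa h_1^\gamma$. Then $\delta\le\theta/2$ and $\delta\asymp\min\{\varepsilon,1/s\}$.

Choose a dyadic $R\in[h_1,1]$ and an integer $1\le J\le s$, and put $v=JR^d$. Refine $\mathcal Q_R$ by splitting its corner into *small* cells of side $h_1$, and let $P_X$ be uniform on the cores. For signs $\tau_{j,Q}\in\{-1,1\}$, define

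$$
f_j=\sum_{Q\text{ small}}\tau_{j,Q}\,\delta\,\varphi_Q+\sum_{Q\text{ outer}}\min\{\kappa\ell_Q^\gamma,\theta/2\}\,\varphi_Q,\qquad j=1,\dots,J .
$$

Use $J$ pairs of classes with probabilities $\theta\pm f_j$, and $s-J$ classes with probability $2\theta$. These probabilities sum to one. At each point of $A$, exactly $s$ of them exceed $\theta$, so $\theta$ is a threshold.

Flipping one sign changes the law of the data by a Kullback–Leibler divergence of

$$
nh_1^d\cdot2\delta\log\frac{\theta+\delta}{\theta-\delta}\le\frac{8nh_1^d\delta^2}{\theta}=16\kappa^2snh_1^{2\gamma+d}\le\frac14 .
$$

For any classifier, the contributions to (3) from that core and that pair of classes add up to $2\delta h_1^d$ over the two values of the sign. There are $v/h_1^d$ signs. By (T4), the average of $\mathbb E\mathcal E$ over uniform signs is at least $\delta v/2$.

Taking $R=1$ and $J=s$ proves the lower bound in Theorem 2.

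For Theorem 4, let $v^*=\min\{M\delta^\alpha/4,s\}$. Since $M\ge M_0$ and $\alpha\gamma\le d$, we have $v^*\ge h_1^d$. If $v^*\ge1$, take $R=1$ and $J=\lfloor v^*\rfloor$. Otherwise take $J=1$ and the largest dyadic $R$ with $R^d\le v^*$. In both cases $2^{-d}v^*\le v\le v^*$.

We check Assumption 2, noting that $t_0<\theta/2$. For $t<\delta$, the set $\{|\eta-\theta|\le t\}$ is null. Outer cells exist only when $J=1$, so for $\delta\le t\le t_0$, inequality (6) gives

$$
\nu(|\eta-\theta|\le t)\le2v+2^{d+1}(t/\kappa)^\alpha\le Mt^\alpha .
$$

Finally, $n\ge n_0$ implies $\delta\asymp\varepsilon$. Hence $\delta v/2\ge c\min\{M\varepsilon^{1+\alpha},s\varepsilon\}$. ∎

### C.3 The Second Term in Theorem 4

We first describe a model that is used again in Appendices C.4 and D. Put

$$
a=\frac\kappa s,\qquad b=\frac{1-3a/4}{4s+1},\qquad\theta=b+\frac a2 .
$$

Then $b\ge1/(6s)\ge a$. Take a partition whose cells outside $[0,1/2]^d$ have side $1/2$, and a bump sum $f$ as in C.1 with $|f|\le a/4$. Use the following $4s+2$ classes:

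- $2s$ classes with probability $b+a\chi$;
- $2s$ classes with probability $b-a\chi$;
- one *free* class with probability $\theta+f$;
- one class with probability $a/4-f$.

For $0\le\xi\le1/4$, let the density on the cores be $2^d(1-2\xi)$ on the left half $\{x_1\le1/2\}$ and $2^d(1+2\xi)$ on the right half.

On $A$, every class other than the free one is at distance at least $a/2$ from $\theta$. The pairs of this kind that lie above $\theta$ have measure $s(1-2\xi)$. Adding the free class on left-half cells of total volume $v\le1/2$ gives size exactly $s$ when

$$
\xi=\xi(v):=\frac{v}{2(s+v)} . \tag{7}
$$

Now $n\ge n_0$ implies $s\le\sqrt n$. Let $R$ be the largest dyadic number with $R^d\le s/(4\sqrt{n+N})$, so that $R\le1/2$. Use $\mathcal Q_R$ and set

$$
\delta=\tfrac13\min\{\kappa R^\gamma,a/4\},\qquad f=-\delta\,\varphi_{[0,R]^d}-\sum_{Q\text{ outer}}\min\{\kappa\ell_Q^\gamma,a/4\}\,\varphi_Q .
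$$

Instance 0 has $\xi=0$ and threshold $\theta_0=\theta$. Instance 1 has $\xi=\xi(R^d)$ and threshold $\theta_1=\theta-2\delta$. The free class never exceeds $\theta_0$, and on $A$ it exceeds $\theta_1$ only in the corner. By (7), both thresholds are valid.

On the core of any cell $Q$, the free class is at distance at least $\frac13\min\{\kappa\ell_Q^\gamma,a/4\}$ from both thresholds. All other classes are at distance at least $a/3$. Since $t_0<a/12$, (6) bounds the measure in Assumption 2 by $\frac32\,2^d(3t/\kappa)^\alpha\le M_0t^\alpha$. Also $\theta_i\ge b\ge t_0$, so both instances are admissible.

From here on, $\xi=\xi(R^d)$. It satisfies $c/\sqrt{n+N}\le\xi\le1/(8\sqrt{n+N})$. The divergence between the two laws of the data is at most $4(n+N)\xi^2\le1/16$.

Fix a classifier. Let $S^L$ and $S^R$ be the contributions of the two halves to its size under instance 0. One of three cases occurs.

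- If $S^L\le3s/4$, then $\mathcal D_0\ge\mathcal E_0\ge(a/2)(s/4)=\kappa/8$.
- If $S^L+S^R\ge5s/4$, then $\mathcal D_0\ge\theta s/4\ge1/24$.
- Otherwise $S^L-S^R\ge s/4$. The sizes under the two instances then differ by $2\xi(S^L-S^R)\ge\xi s/2$, so $\mathcal D_0+\mathcal D_1\ge\xi/12$.

Thus $\mathcal D_0+\mathcal D_1\ge c\xi$ in every case, and (T4) gives the lower bound $c/\sqrt{n+N}$. Together with C.2, this proves Theorem 4. ∎

### C.4 Lower Bound in Theorem 5

The term $(n+N)^{-1/2}$ follows from Theorem 4. For the other term, let $h_1$ be the largest dyadic number not exceeding $(c_1\log n/n)^{1/(2\gamma+d)}$, where $c_1$ is a small constant. Put $\delta=\kappa h_1^\gamma$, which is at most $a/4$ for large $n$.

Split $[0,1/2]^d$ into cells of side $h_1$. Let $q$ be the largest power of two not exceeding $(2h_1)^{-\alpha\gamma}$. Since $\alpha\gamma\le d$, these cells can be grouped into blocks of $q$. Independently in each block, choose one *raised* cell uniformly at random. The raised cells have total volume $v=2^{-d}/q$, where $v\asymp h_1^{\alpha\gamma}$ and $v\le2h_1^{\alpha\gamma}$.

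Use the model of C.3 with

$$
f=\delta\sum_{Q\text{ raised}}\varphi_Q,\qquad \xi=\xi(v).
$$

By (7), $\nu(\eta>\theta)=s$. The weak margin condition holds because $v\le M\delta^\alpha$.

Let $w=(1-2\xi)v$ be the mass of the raised cores. Given a classifier, define three quantities:

- $w_1$ is the mass within the raised cores on which it lists the free class;
- $w_2$ is the mass within all of $[0,1/2]^d$ on which it lists the free class;
- $z$ is the measure of the pairs it omits that lie above $\theta$ and belong to other classes.

Then $\mathcal E\ge\delta(w-w_1)+az/2$ and $S\ge s-w-z+w_2$. Consequently,

$$
\mathcal D\ge\delta(w-w_1),\qquad w_2\le w+C\mathcal D . \tag{8}
$$

We claim that every procedure satisfies

$$
\mathbb Ew_1\le w/4+\mathbb Ew_2/4, \tag{9}
$$

where expectations include the choice of raised cells. Fix a block and condition on the choices in the other blocks. Let $\iota$ index its raised cell. Let $\pi_i$ be the fraction of its $i$th core on which the free class is listed, and put $\Pi=\sum_i\pi_i$. Then

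$$
\pi_\iota\le\pi_\iota\mathbf 1\{\Pi\le4\}+\Pi/4 .
$$

Consider a reference law under which $\iota$ is uniform and the data are drawn independently of $\iota$, with the same $P_X$ but no cell raised in this block. Under this law, the first term on the right has mean at most $4/q$. Bounding the Kullback–Leibler divergence of each observation by its chi-squared divergence, the divergence of the true law from the reference law is at most

$$
nh_1^d\delta^2(1/\theta+4/a)\le Cc_1\log n .
$$

For large $n$, we have $\log(q/4)\ge(\alpha\rho/2)\log n$. By (T5), the true mean of the first term is at most $1/4$ if $c_1$ is small and $n$ is large. Multiplying by the mass of a core and summing over blocks proves (9).

Combining (8) and (9) gives $\mathbb E\mathcal D\ge\delta w/2-C\delta\,\mathbb E\mathcal D$. Hence $\mathbb E\mathcal D\ge c\delta w\asymp(\log n/n)^{(1+\alpha)\rho}$. ∎

## Appendix D. Proof of Theorem 6

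**Upper bound.** Let $F(t)=\mathrm{err}(\Gamma_t)$. This is the distribution function of $g(X,Y)$, and it is continuous on $(0,\infty)$. Put

$$
Z=\sup_t|\hat F(t)-F(t)|,\qquad\Omega=\int\big(4|\Delta|/t_0-|\eta-\theta|\big)_+\,d\nu .
$$

We always have $F(\tilde t)\ge\beta-Z$. If $\tilde t>t_0/2$, continuity gives $F(\tilde t)\le\beta+Z$. If $\tilde t=t_0/2$, then (5) holds on $\Gamma^*\setminus\tilde\Gamma$, so

$$
F(\tilde t)\le\beta+\int_{\Gamma^*\setminus\tilde\Gamma}\eta\,d\nu\le\beta+\Omega .
$$

Thus $|\mathrm{err}(\tilde\Gamma)-\beta|\le Z+\Omega$.

Let $\sigma=\mathbf 1_{\Gamma^*}-\mathbf 1_{\tilde\Gamma}$ and $r=\theta/\tilde t\le2/t_0$. Since $\sigma(rg-\theta)\le0$,

$$
\sigma(\eta-\theta)\le\sigma(\eta-\theta)-2\sigma(rg-\theta)=-|\sigma||\eta-\theta|-2r\sigma\Delta+2(1-r)\sigma\eta .
$$

Integrating, and using $\int\sigma\eta\,d\nu=\mathrm{err}(\tilde\Gamma)-\beta$, gives

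$$
\mathcal E(\tilde\Gamma)\le\Omega+(4/t_0)\,|\mathrm{err}(\tilde\Gamma)-\beta| .
$$

By (3), $\mathcal D\le\mathcal E+2|\mathrm{err}-\beta|$, so $\mathcal D(\tilde\Gamma)\le C(Z+\Omega)$. Tool (T3) gives $\mathbb EZ\le Cn^{-1/2}$. Here $h^\gamma\asymp k^{-1/2}\asymp n^{-\rho}$. The first bound of Lemma 4(c), Markov's inequality and Lemma 5 therefore give $\mathbb E\Omega\le Cn^{-(1+\alpha)\rho}$.

**Lower bound.** Start from a distribution and a level $\theta\le1/2$ that satisfy Assumptions 1 and 2 with constants $M_0,c_0$. Suppose that $\{\eta>\theta\}$ has error $e\ge1/4$. Put $\omega=\beta/e\in[\beta,1/2]$. Multiply all class probabilities by $\omega$, and add a new class of probability $1-\omega$.

The new class exceeds $\omega\theta$ by at least $1/4$, and the level set at $\omega\theta$ has error $\beta$. Assumption 2 holds with constants $\beta^{-\alpha}M_0$ and $\beta c_0$. The result is therefore an admissible instance.

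Apply this transformation to the margin family of C.2 with $s=1$ and $M=M_0$. There, $e\in[1/4,1/2]$ does not depend on the signs. The divergences do not increase, and the contributions to $\mathcal E$ are multiplied by $\omega$. This gives the lower bound $cn^{-(1+\alpha)\rho}$.

Next, take the function $\eta$ from the two-point argument of C.3, with $s=1$, $\xi=0$, and $R^d$ within a factor $2^d$ of $c_2n^{-1/2}$. Assumption 2 holds at both $\theta_0$ and $\theta_1$. The two level sets have errors $e_0=1-b-a$ and $e_1=e_0-(\theta-\delta)R^d$, both at least $1/4$. The transformation gives two instances with $\omega_1-\omega_0\asymp R^d$. They share the same $P_X$, so the divergence between the laws of the data is at most $Cn(\omega_1-\omega_0)^2$. This is at most $1/2$ for small $c_2$.

If a classifier omits the new class on mass $u$, its errors under the two instances satisfy

$$
\mathrm{err}_1-\mathrm{err}_0=\frac{\omega_1-\omega_0}{\omega_0}\,(\mathrm{err}_0-u).
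$$

If $\mathcal D_0\le\beta/10$, then $\mathrm{err}_0\ge0.9\beta$ and $u\le4\mathcal E_0\le0.4\beta$, so this difference is at least $cn^{-1/2}$. Hence $\mathcal D_0+\mathcal D_1\ge cn^{-1/2}$ for every classifier, and (T4) completes the proof. ∎

## Appendix E. Standard Tools

**(T1) Bernstein's inequality.** Let $\Sigma$ be a sum of independent centered variables, each bounded in absolute value by $B$, with total variance at most $v$. Then

$$
\mathbb P(|\Sigma|>r)\le2\exp\Big(-\frac{r^2}{2v+2Br/3}\Big).
$$

Consequently, $\mathbb E|\Sigma|^p\le C_p(\sqrt v+B)^p$ for $p\ge2$.

**(T2) McDiarmid's inequality.** Suppose that changing the $i$th of a collection of independent variables changes a function $f$ of them by at most $b_i$. Then $\mathbb P(f>\mathbb Ef+r)\le\exp(-2r^2/\sum_ib_i^2)$.

**(T3) The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of $m$ i.i.d. real variables satisfies $\mathbb P(\sup|\hat F-F|>r)\le2e^{-2mr^2}$. Hence $\mathbb E\sup|\hat F-F|\le\sqrt{\pi/(2m)}$.

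**(T4) Le Cam's bound** (see Tsybakov, 2009, Chapter 2). Let $\ell_0,\ell_1\ge0$ satisfy $\ell_0+\ell_1\ge r$ pointwise. If $\mathrm{KL}(P_1\|P_0)\le1/2$, then $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge r/2$, by Pinsker's inequality.

**(T5) Fano's inequality.** If $0\le\phi\le1$ and $\mathbb E_Q\phi\le r<1$, then

$$
\mathbb E_P\phi\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/r)} .
$$

This follows from the data processing inequality applied to a Bernoulli variable with conditional mean $\phi$.
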